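# How many machines, and how small a penalty? A sharp condition for pooled inference on the precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nezakati and Pircalabelu pool de-biased graphical Lasso estimators from $K$ machines of unequal sizes $n_k$. We determine how far their asymptotic normality result extends, jointly in the split and the penalties. Write the penalties as $t_k/\sqrt{n_k}$ and put $D_k=p\bar\Phi(t_k)+dt_k^2$, where $p$ is the dimension, $d$ the maximal degree and $\bar\Phi$ the normal tail. We keep their regularity assumptions. We take variances at most one, $p\to\infty$, $p$ and $n=\sum n_k$ polynomial in $n_\dagger=\min n_k$, $d\le n_\dagger^{1/2-\epsilon}$, and deterministic $t_k=O(\sqrt{\log n_k})$.

If $D_k=o(\sqrt{n_k})$ uniformly in $k$, the pooled statistic is asymptotically standard normal over the whole model if and only if $\sum_kD_k=o(\sqrt n)$. Necessity needs only $D_k\le n_k^{1-\epsilon}$. The best penalties in this range therefore allow exactly $K=o(\sqrt n/(d\log(ep/d)))$ machines. For fixed $K$, $p=n^\gamma$ and the full-sample penalty $\sqrt{(\log p)/n}$ used in most of their experiments, the critical share of the smallest machine is $2-1/\gamma$. Below it, the coverage of an edge can tend to zero. For independent variables and $\gamma>1$, there is a second critical share, $2-2/\gamma$, below which the local estimator and its weight become inconsistent.

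**Keywords:** Gaussian graphical models, De-biased graphical Lasso, Unbalanced distributed setting, Under-penalization, Phase transition.

## 1 Introduction

Inference on a sparse precision matrix is commonly based on the de-biased graphical Lasso of Janková and van de Geer [2015]. For data held by several machines, Arroyo and Hou [2016] and Xu et al. [2016] averaged de-biased local estimators. Nezakati and Pircalabelu [2023] treated unequal sub-samples with estimated inverse-variance weights. They proved asymptotic normality for up to $O(n^{1/3}/(d\log p))$ machines.

Their theory takes $\lambda_k\asymp\sqrt{(\log p)/n_k}$. Their real data example and two of their three simulation designs give every machine the full-sample penalty $\sqrt{(\log p)/n}$. Such a choice is natural, since tuning for the full sample is what makes divide-and-conquer kernel ridge regression optimal (Zhang et al. [2015]). With fixed shares $n_k/n$, it even has the order required by the theory. However, it lies below the noise level $\|\hat\Sigma_k-\Sigma\|_\infty$, and the reported coverage of edges deteriorates at the largest $K$. This raises the question of which splits and penalties give valid inference.

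To our knowledge, the existing inference theory for the graphical Lasso requires a penalty above the noise level (Ravikumar et al. [2011], Janková and van de Geer [2015, 2018]). In that range the remainder is known to be $O_P(d\log p/n_k)$, which leads to the sufficient condition $K=o(\sqrt n/(d\log p))$. Smaller penalties have been studied for regression-based estimators by Ren et al. [2015] and Bellec [2018]. Those arguments treat one regression at a time, whereas the graphical Lasso couples all rows. The bias caused by estimated weights in general aggregation problems is studied by Guerre and Wang [2026].

In this paper we allow polynomially many false edges at each node. We show that machine $k$ costs $p\bar\Phi(t_k)+dt_k^2$ units out of a budget of $\sqrt n$. The first term accounts for false edges and the second for the shrinkage of true ones. Explicit examples attain both terms. Our starting point is the Lipschitz dependence of a penalized estimator on Gaussian data, an idea used for least squares by Bellec and Tsybakov [2017].

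Section 2 collects notation and tools. Section 3 studies one machine, and Section 4 proves the condition for the combined estimator. Section 5 treats the full-sample penalty, Section 6 the loss of consistency, and Section 7 concludes.

## 2 Notation and preliminaries

For a matrix $H$, we write $H_a$ for a column and $\|H\|$, $\|H\|_F$, $\|H\|_\infty$, $|||H|||$ for the spectral, Frobenius, elementwise maximum and maximum row-sum norms. For a penalty $\lambda$, let $\operatorname{soft}(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. Let $\xi$ be standard normal, with density $\varphi$ and tail $\bar\Phi$, and put
$$g(t)=\mathbb E(\xi^2-t^2)_+,\qquad h(t)=\mathbb E(t^2-\xi^2)_+=g(t)-1+t^2 .$$
By Mills' ratio, $g(t)\asymp\mathbb E(\xi^2-t^2)_+^2\asymp\bar\Phi(t)$ for $t\ge0$, and $\bar\Phi(t-x)\asymp\bar\Phi(t)$ for $x=O(1/(1+t))$. Also $h(t)\asymp t^2$ for $t\ge1$. We write $\mathbb E_G$ for expectation conditional on an event $G$.

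We use the following facts. The first three concern a standard Gaussian vector.

**(F1)** If $\mathbb P(B^c)=\bar\Phi(x)$, the distance to $B$ exceeds $r$ with probability at most $\bar\Phi(x+r)$ (see Ledoux [2001]).

**(F2)** If $f$ is $L$-Lipschitz on $G$ and $\mathbb P(G)\ge1/2$, then $\mathbb E_G(f-\mathbb E_Gf)^2\le2L^2$ and $\mathbb P(G,|f-\mathbb E_Gf|>L(r+2))\le2e^{-r^2/2}$. This is Gaussian concentration for a Lipschitz extension of $f$.

**(F3)** If $H$ is a Lipschitz map into symmetric matrices and $r\in\mathbb N$, then
$$\mathbb E\operatorname{tr}(H-\mathbb EH)^{2r}\le C_r\,\mathbb E\operatorname{tr}\Big(\sum_i(\partial_iH)^2\Big)^r .$$
This combines the inequality of Pisier [1986] with the noncommutative Khintchine inequality (Lust-Piquard and Pisier [1991]).

**(F4)** Let $H$ have at most $p$ rows and columns. If its rows are independent with common second moment matrix $\Psi$, then $\mathbb E\|H\|^2\le2p\|\Psi\|+C\log p\;\mathbb E\max_i\|H_{i\cdot}\|_2^2$ (Vershynin [2012], Theorem 5.48).

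## 3 Local estimation with a small penalty

The observations are i.i.d. $\mathcal N_p(0,\Sigma)$, with $\Theta=\Sigma^{-1}$. Let $S_1$ be the support of $\Theta$, including the diagonal, and let $\Gamma=\Sigma\otimes\Sigma$. Fix $\alpha\in(0,1]$ and $\Lambda,\kappa>1$. The model $\mathcal M$ consists of all $\Theta$ of maximal degree at most $d$ that satisfy:

**(A1)** $\max_{e\notin S_1}\|\Gamma_{eS_1}\Gamma_{S_1S_1}^{-1}\|_1\le1-\alpha$.

**(A2)** The eigenvalues of $\Theta$ lie in $[1/\Lambda,\Lambda]$.

**(A3)** $|||\Sigma|||\le\kappa$, $|||\Gamma_{S_1S_1}^{-1}|||\le\kappa$ and $\max_j\Sigma_{jj}\le1$.

These are the regularity assumptions of Nezakati and Pircalabelu [2023], with a normalization that fixes the scale of the penalty. They imply $|||\Theta|||\le\kappa^2$. Indeed, $e_a\Theta_a^\top$ is supported on $S_1$, and $\Gamma$ maps it to $\Sigma_ae_a^\top$.

Throughout we assume the following, for fixed $A\ge2$ and $\epsilon\in(0,1/2)$.

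**(B)** $p\to\infty$, $\max(p,n)\le n_\dagger^A$, $1\le d<p$ and $d\le n_\dagger^{1/2-\epsilon}$. The penalties $\lambda_k=t_k/\sqrt{n_k}$ are deterministic, with $0<t_k\le A\sqrt{\log n_k}$.

Constants $c,C$ depend only on $\alpha,\Lambda,\kappa,A,\epsilon$.

Consider one machine, with an $m\times p$ data matrix $X$ and penalty $\lambda=t/\sqrt m$. Put
$$\hat\Sigma=X^\top X/m,\quad W=\hat\Sigma-\Sigma,\quad \ell=\log m,\quad \tau=1+t,\quad D=p\bar\Phi(t)+dt^2 .$$
Separating the cases $t^2\le\log(p/d)$ and $t^2>\log(p/d)$ gives
$$D\ge c\,d\log(ep/d)\to\infty, \tag{1}$$
and this order is attained at $t^2=2\log(p/d)$. An event is *negligible* if its probability is at most $e^{-c\ell^2}$.

For $s\in[0,1]$, let $\hat\Theta=\hat\Theta(s)$ minimize
$$F(\Omega)=\operatorname{tr}((\Sigma+sW)\Omega)-\log\det\Omega+\lambda\sum_{a\ne b}|\Omega_{ab}|$$
over $\Omega\succ0$. The graphical Lasso is the case $s=1$. By Lemmas 3–6 of Ravikumar et al. [2011], the minimizer exists and is unique. The same lemmas show that, if $d\lambda\le c$, then $\hat\Theta(0)$ is supported on $S_1$ and $\|\hat\Theta(0)-\Theta\|_\infty\le2\kappa\lambda$.

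The KKT condition reads $\hat\Theta^{-1}=\Sigma+sW+\lambda Z$, where $Z$ is a subgradient of the off-diagonal $\ell_1$ norm. Define
$$U=\hat\Theta-\Theta,\qquad Y=sW+\lambda Z,\qquad Q=Y\hat\Theta Y\succeq0 .$$
Direct multiplication gives
$$Y\hat\Theta=-\Sigma U,\quad Q=-\Sigma UY,\quad \Sigma U\Sigma=Q-Y,\quad U\hat\Theta^{-1}U=\Theta Q\Theta . \tag{2}$$
At $s=1$, the de-biased estimator $\hat\Theta^d=2\hat\Theta-\hat\Theta\hat\Sigma\hat\Theta$ satisfies
$$\hat\Theta^d-\Theta=-\Theta W\Theta+R,\qquad R=-UW\Theta-\Theta WU-U\hat\Sigma U. \tag{3}$$

**Lemma 1** *Let $y=1/(\ell\sqrt m)$ and $\mu^2=C_0(p\bar\Phi(t)+\ell^2)/m$, with $C_0$ large. The following conditions define an event $\mathcal E$ with negligible complement:*
$$\|W_{JJ}\|\le\ell\sqrt{|J|/m}\ \text{ for all }|J|\le m/\ell^2,\qquad \max_a\sum_j(|W_{aj}|-\lambda+y)_+^2\le\mu^2 .$$

*Proof* For a fixed $J$ and $x+\sqrt{|J|}\le\sqrt m$, the Wishart bound gives $\|W_{JJ}\|\le C(\sqrt{|J|}+x)/\sqrt m$ with probability at least $1-2e^{-x^2}$. Take $x=c\ell\sqrt{|J|}$ and a union bound.

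Next, regress on column $a$:
$$W_{aj}=\Sigma_{aj}W_{aa}/\Sigma_{aa}+\Xi_{aj}. \tag{4}$$
Given that column, $\Xi_{a\cdot}$ is centered Gaussian with covariance at most $\hat\Sigma_{aa}\Sigma/m$. Suppose $|W_{aa}|\le\ell/\sqrt m$. Then the first vector in (4) has Euclidean norm at most $C\ell/\sqrt m$, and conditionally $\mathbb E(|\Xi_{aj}|-\lambda+y)_+^2\le C\bar\Phi(t)/m$. The square root of the sum over $j$ is 1-Lipschitz in $\Xi_{a\cdot}$, so (F2) finishes the proof. □

An estimated edge $(a,j)$ satisfies $|Y_{aj}|+|W_{aj}|\ge\lambda$. On $\mathcal E$, the degree of $a$ in $\hat\Theta$ is therefore at most
$$\#\{j:|Y_{aj}|\ge y/2\}+4\mu^2/y^2\le\#\{j:|Y_{aj}|\ge y/2\}+C\ell^4D. \tag{5}$$

**Lemma 2** *(i) Fix $s$. On the part of $\mathcal E$ where $\|\hat\Theta\|\le2\Lambda$ and all degrees are at most $m/(3\ell^2)$, the map $X\mapsto\hat\Theta$ is $C/\sqrt m$-Lipschitz in Frobenius norm.*

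*(ii) Let $|\cdot|$ be $\|\cdot\|$ or $|||\cdot|||$, let $m^{-\epsilon/4}\le\eta\le1$, and put $G_s=\mathcal E\cap\{|U(s)|\le\eta\}$. Suppose that, for every $s$,*
$$\mathbb P(G_s^c)\le\mathbb P(\mathcal E^c)+e^{-\ell^2}\quad\text{implies}\quad\mathbb P(G_s,|U(s)|>\eta/2)\le e^{-m^{1/3}} .$$
*Then $G_1^c$ is negligible.*

*Proof* Let $\hat\Theta,\hat\Theta'$ correspond to input matrices $S,S'$, and put $H=\hat\Theta-\hat\Theta'$. Monotonicity of subgradients gives
$$\frac{\|H\|_F^2}{\|\hat\Theta\|\|\hat\Theta'\|}\le\langle H,\hat\Theta'^{-1}-\hat\Theta^{-1}\rangle\le\langle H,S'-S\rangle . \tag{6}$$
In (i), the right side is $s\langle(X+X')H,X'-X\rangle/m$. The columns of $H$ have at most $m/\ell^2$ nonzero entries, so $\|(X+X')H\|_F\le C\sqrt m\|H\|_F$.

For (ii), let $N=p^2m$. On $\mathcal E$, if $|U(s)|\le\eta/2$, then (6) and $\|\hat\Theta'\|\le2\Lambda+\|H\|_F$ give $\|U(s+1/N)-U(s)\|_F\le C/(pm)$. Hence $G_{s+1/N}$ holds. Since $|U(0)|\le Cd\lambda\le\eta/2$, induction gives $\mathbb P(\mathcal E\setminus G_{i/N})\le ie^{-m^{1/3}}\le e^{-\ell^2}$ for all $i\le N$. □

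We apply (F1)–(F3) to the standard Gaussian matrix $X\Theta^{1/2}$. This changes Lipschitz constants by a bounded factor.

**Lemma 3** *Let $\Theta\in\mathcal M$ and $D=o(\sqrt m)$. At $s=1$ there is an event $G$, with negligible complement, on which $\|U\|_\infty\le C\ell/\sqrt m$ and such that, for all $a,b$,*
$$\mathbb E_GU_{ab}^2\le C\tau^2/m,\qquad \mathbb E_G|R_{ab}|\le CD/m .$$

*Proof* We apply Lemma 2(ii) with the norm $|||\cdot|||$ and $\eta=\alpha/(32\kappa)$. Fix $s$, write $G=G_s$, and assume the premise of that lemma.

*Step 1: bounds on $G$.* A Neumann series gives $|||\hat\Theta^{-1}|||\le2\kappa$. By (2), $|||Y|||\le C$ and $\|U\|_\infty\le C\ell/\sqrt m$. By (5), all degrees are at most $m^{0.6}$. Lemma 2(i) shows that every entry of $U$, $Y$ and $\lambda Z=Y-sW$ is $C/\sqrt m$-Lipschitz on $G$.

Row $a$ of $\Sigma U=-Y\hat\Theta$ has $\ell_1$ norm at most $\kappa\eta$ and squared $\ell_2$ norm at most $2\Lambda Q_{aa}$. Also $|Y_{ja}|\le2\lambda+(|W_{ja}|-\lambda)_+$. Hence $Q_{aa}\le2\kappa\eta\lambda+\mu\sqrt{2\Lambda Q_{aa}}$, which gives
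$$\|Q\|_\infty\le\alpha\lambda/8+o(m^{-1/2}). \tag{7}$$
We have $U=\Theta(Q-Y)\Theta$ and $\|\mathbb E_GY\|_\infty\le C\tau/\sqrt m$. Thus (F2) yields $\mathbb E_GU_{ab}^2\le C\tau^2/m$.

Our next aim is
$$\mathbb E_G\|U_a\|_1\le\frac{CD}{\tau\sqrt m},\qquad \mathbb E_G\|U_a\|_2^2\le\frac{CD}m . \tag{8}$$
If $t$ is below a constant $t_0$, then $D\asymp p$ and (8) follows already. In Steps 2–4 we assume $t\ge t_0$, with $t_0$ large.

*Step 2: each false edge is rare.* For $e\notin S_1$ put $\zeta_e=U_e+\lambda Z_e$, so that $U_e=\operatorname{soft}(\zeta_e)$. Define
$$\bar U_e=\operatorname{soft}(\mathbb E_G\zeta_e),\qquad \lambda\bar Z_e=\mathbb E_G\zeta_e-\bar U_e .$$
On $S_1$ put $\bar U=\mathbb E_GU$ and $\bar Z=\mathbb E_GZ$. By (F2), $\bar U$ and $\lambda\bar Z$ differ entrywise from $\mathbb E_GU$ and $\lambda\mathbb E_GZ$ by at most $C/\sqrt m$. Since $\Gamma U+\lambda Z=Q-sW$, (7) shows that $v=\Gamma\bar U+\lambda\bar Z$ satisfies $\|v\|_\infty\le\alpha\lambda/4$.

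Let $u=\bar U_{S_1^c}$, and let $\Gamma^*\succ0$ be the Schur complement of $\Gamma_{S_1S_1}$. Then
$$\Gamma^*u=(v-\lambda\bar Z)_{S_1^c}-\Gamma_{S_1^cS_1}\Gamma_{S_1S_1}^{-1}(v-\lambda\bar Z)_{S_1}.$$
Since $u^\top\bar Z_{S_1^c}=\|u\|_1$, (A1) gives $u^\top\Gamma^*u\le-\alpha\lambda\|u\|_1/2$. Thus $u=0$. The same identity now gives $|\mathbb E_G\zeta_e|\le(1-\alpha/2)\lambda$. By (F2),
$$q_e:=1-\mathbb P(G,U_e=0)\le e^{-ct^2}\qquad(e\notin S_1).$$

*Step 3: rare edges are small.* Write $q_e=\bar\Phi(x_e)$, so that $x_e\ge ct$. On $G$, $|U_e|$ is at most $C/\sqrt m$ times the distance to $G\cap\{U_e=0\}$. By (F1) and $\bar\Phi(x_e+r)\le q_ee^{-x_er}$,
$$\mathbb E_G|U_e|\le\frac{Cq_e}{t\sqrt m},\qquad \mathbb E_GU_e^2\le\frac{Cq_e}{t^2m}. \tag{9}$$

*Step 4: counting false edges.* Put
$$\bar q=\max_a\sum_{j:(a,j)\notin S_1}q_{aj},\qquad V_{aj}=|Y_{aj}|+|\Sigma_{aj}W_{aa}|/\Sigma_{aa}.$$
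By (2), $\|Y_a\|_1\le2\kappa\sum_j|\Sigma_{aj}|\|U_j\|_1$. Step 1 and (9) therefore give
$$\sum_j\mathbb E_GV_{aj}\le C_1\frac{dt^2+\bar q}{t\sqrt m}.$$
By (4), a false edge requires $V_{aj}+|\Xi_{aj}|\ge\lambda$. With $x=2C_1/(t\sqrt m)$, we have $\mathbb P(\mathcal E,|\Xi_{aj}|\ge\lambda-x)\le C\bar\Phi(t)$. Markov's inequality for the events $V_{aj}>x$ gives
$$\bar q\le Cp\bar\Phi(t)+\tfrac12(dt^2+\bar q)+p\,\mathbb P(G^c).$$
Hence $\bar q\le CD$, and (8) follows from (9) and Step 1.

*Step 5: conclusion.* Rows of $U$ have $O(m^{0.6})$ nonzero entries on $G$, so $\|U_a\|_1$ is $Cm^{-0.2}$-Lipschitz there. Its conditional mean is $o(1)$ by (8). Thus (F2) gives $\mathbb P(G,|||U|||>\eta/2)\le2pe^{-cm^{0.4}}$. By Lemma 2(ii), all the preceding bounds hold at $s=1$.

On $G$ we have $|U_a^\top\hat\Sigma U_b|\le C\|U_a\|_2\|U_b\|_2$. For $x=C\tau/\sqrt m$,
$$|U_a^\top W\Theta_b|\le x\|U_a\|_1+\|U_a\|_2^2+\sum_j(|(W\Theta)_{jb}|-x)_+^2 .$$
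If the constant in $x$ is large, Bernstein's inequality bounds the mean of the last sum by $Cpe^{-\tau^2}/m\le CD/m$. Now use (3) and (8). □

The lower bounds use two families of examples. In both, $\Sigma$ agrees with the identity except for the listed entries and their transposes.

- **Star with $d_0\in\{0,d\}$ leaves:** $\Sigma_{1j}=\rho_0:=n_\dagger^{-(1-\epsilon)/2}$ for $2\le j\le d_0+1$.
- **Pair:** $\Sigma_{12}=\varrho$, for a fixed $\varrho\in(0,1)$. Here constants may depend on $\varrho$.

In each case the graph of $\Theta$ is one clique and isolated nodes, so (A1) holds with $\alpha=1$. For a star, $|||\Theta-I|||\le Cn_\dagger^{-\epsilon/2}$, and $\Theta\in\mathcal M$ eventually. On these examples we can allow far more false edges.

**Lemma 4** *In either example, suppose $D\le m^{1-\epsilon}$ and put $\eta=m^{-\epsilon/4}$. At $s=1$, on an event $G\subset\mathcal E$ with negligible complement,*
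$$\|U\|\le\eta,\qquad \|U_a\|_2^2+\|Y_a\|_2^2\le C\ell^2D/m,\qquad |\operatorname{supp}U_a|\le C\ell^4D\quad\text{for all }a. \tag{10}$$

*Proof* Apply Lemma 2(ii) with the spectral norm. Fix $s$, write $G=G_s$, and assume the premise of that lemma.

On $G$, the eigenvalues of $\hat\Theta$ lie in $[1/(2\Lambda),2\Lambda]$. Put $q^*=\max_jQ_{jj}$. By (2), $\|U_a\|_2^2+\|Y_a\|_2^2\le Cq^*$.

Up to $o(1)$ in $|||\cdot|||$, $\Theta$ is block diagonal with blocks of size at most two. Let $B$ be the block containing an index that attains $q^*$. Since $Q\succeq0$,
$$cq^*\le\sum_{a\in B}(\Theta Q)_{aa}=-\sum_{a\in B}U_a^\top Y_a .$$
Off $S_1$ we have $-U_eY_e\le|U_e|(|W_e|-\lambda)_+$, and everywhere $|Y_e|\le C\ell/\sqrt m$. Hence $q^*\le C\sqrt{q^*}(\mu+\ell\sqrt{d/m})$. This and (5) prove the last two bounds in (10) on $G$.

By Lemma 2(i) and Kirszbraun's theorem, $U|_G$ has a $C/\sqrt m$-Lipschitz extension $\tilde U$. Projecting onto a convex set, we may take $\tilde U$ symmetric with $\|\tilde U\|\le\eta$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Thus, almost everywhere on $G$ and for every unit vector $v$,
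$$v^\top\sum_i(\partial_i\tilde U)^2v=\sum_j\sum_i\langle\partial_i\tilde U,e_jv^\top\rangle^2\le\frac Cm\sum_j\sum_{l:U_{jl}\ne0}v_l^2\le\frac{C\ell^4D}m .$$
Off $G$ the bound $Cp/m$ holds. Since $\ell^4D/(m\eta^2)\le\ell^4m^{-\epsilon/2}$, (F3) with a large fixed $r$ gives $\mathbb E\|\tilde U-\mathbb E\tilde U\|=o(\eta)$.

Changing the sign of an isolated variable preserves both $G$ and the law of $X$. Hence $\mathbb E_GY$ is supported on $S_1$, and $\|\mathbb E_GY\|\le Cd\tau/\sqrt m=o(\eta)$. Also $\|Q\|\le C\eta^2$ on $G$. By (2), $\|\mathbb E_GU\|=o(\eta)$, and therefore $\mathbb E_G\|U\|=o(\eta)$. Finally, (F2) gives $\mathbb P(G,\|U\|>\eta/2)\le2e^{-cm\eta^2}$, as Lemma 2(ii) requires. □

## 4 The combined estimator and the number of machines

Let $\hat\sigma_{ab,k}^2=\hat\Theta_{aa,k}\hat\Theta_{bb,k}+\hat\Theta_{ab,k}^2$ estimate $\sigma_{ab}^2=\Theta_{aa}\Theta_{bb}+\Theta_{ab}^2$. The pooled estimator of Nezakati and Pircalabelu [2023] and its standardized form are
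$$\hat\Delta_{ab}=\frac{\sum_kn_k\hat\sigma_{ab,k}^{-2}\hat\Theta^d_{ab,k}}{\sum_kn_k\hat\sigma_{ab,k}^{-2}},\qquad T_{ab}=\Big(\sum_kn_k\hat\sigma_{ab,k}^{-2}\Big)^{1/2}(\hat\Delta_{ab}-\Theta_{ab}).$$
We call the procedure *valid* if $T_{ab}\Rightarrow\mathcal N(0,1)$ along every sequence of $\Theta\in\mathcal M$ and of pairs $(a,b)$. With $w_k=\sigma_{ab}^2/\hat\sigma_{ab,k}^2$ and $L_k=-(\Theta W_k\Theta)_{ab}$, (3) gives
$$T_{ab}=\Big(\sum_k\frac{n_k}nw_k\Big)^{-1/2}\frac1{\sigma_{ab}\sqrt n}\sum_kn_k\big\{L_k+(w_k-1)L_k+w_kR_{ab,k}\big\}. \tag{11}$$

**Theorem 1** *Assume (B) and $\max_kD_k/\sqrt{n_k}\to0$. If $\sum_kD_k=o(\sqrt n)$, the procedure is valid.*

*Proof* By (B), the events of Lemma 3 hold on all machines with probability tending to one. On them, $\max_k|w_k-1|\to0$. Lemma 3 and Cauchy–Schwarz give
$$n_k\mathbb E_G|(w_k-1)L_k|\le C(1+t_k)\le CD_k,\qquad n_k\mathbb E_G|w_kR_{ab,k}|\le CD_k .$$
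The last two terms in (11) thus contribute $O_P(\sum_kD_k/\sqrt n)$. The sum $\sum_kn_kL_k$ consists of $n$ centered i.i.d. variables with variance $\sigma_{ab}^2\ge\Lambda^{-2}$ and bounded fourth moment. Lyapunov's theorem applies. □

The next theorem shows that the condition on $\sum_kD_k$ cannot be weakened.

**Theorem 2** *Assume (B) and $D_k\le n_k^{1-\epsilon}$ for all $k$. For the star with $d_0\in\{0,d\}$ leaves,*
$$T_{11}=N_n+\frac{b(d_0)+o_P(\sum_kD_k)}{\sqrt{2n}},\qquad b(d_0)=\sum_k\{(p-1)g(t_k)-d_0h(t_k)\}, \tag{12}$$
*where $N_n\Rightarrow\mathcal N(0,1)$. Consequently, validity requires $\sum_kD_k=o(\sqrt n)$. If $\sum_kD_k/\sqrt n\to\infty$, the coverage of the confidence interval for $\Theta_{11}$ tends to zero along a sequence in $\mathcal M$.*

*Proof* Work on one machine and on the event of Lemma 4. Put $\omega=\eta+|||\Theta-I|||\le m^{-c}$. By (2), $U=-Y+P$, where $P=\Theta Q\Theta+Y-\Theta Y\Theta$. Since $\|Q_a\|_2\le C\eta\|Y_a\|_2$, (10) gives
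$$\|P_1\|_2\le C\omega\ell\sqrt{D/m}.$$
The KKT condition gives $U_{11}=-W_{11}+P_{11}$ and, for $j\ne1$,
$$\hat\Theta_{1j}=\operatorname{soft}(\Theta_{1j}-W_{1j}+P_{1j}).$$
Define $u_1=-W_{11}$, $u_j=\lambda-W_{1j}$ at the leaves, and $u_j=-\operatorname{soft}(W_{1j})$ otherwise. At a leaf, $\Theta_{1j}\le-\rho_0$, and $\rho_0\gg\ell/\sqrt m$. Hence $\|U_1-u\|_2\le\|P_1\|_2$.

Both vectors are supported on a set $J$ of size $O(\ell^4D)$, and $\|\hat\Sigma_{JJ}-I\|\le C\omega$. Substitution in (3) gives
$$\begin{aligned}R_{11}&=-2u^\top W_1-\|u\|_2^2+O(\omega\ell^CD/m)\\&=W_{11}^2+\sum_{j=2}^{d_0+1}(W_{1j}^2-\lambda^2)+\sum_{j>d_0+1}(W_{1j}^2-\lambda^2)_++o(D/m).\end{aligned}$$

Condition on the first column, with $|W_{11}|\le\ell/\sqrt m$. In the last sum the variables $\sqrt mW_{1j}$ are then i.i.d. $\mathcal N(0,\hat\Sigma_{11})$. After multiplication by $m$, that sum has mean $(1+o(1))(p-1-d_0)g(t)$ and variance $O(D)$. By (4), $m$ times the sum over the leaves equals $d_0(1-t^2)$, up to an $L^1$ error $o(d)+O(\sqrt d)$. Using (1), we obtain
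$$\mathbb E_G\big|mR_{11}-(p-1)g(t)+d_0h(t)\big|=o(D).$$
Moreover $|w_k-1|\le C(|W_{11}|+|P_{11}|)$, so $m\,\mathbb E_G|(w_k-1)L_k|=o(D)$. These bounds are uniform in $k$, and (11) gives (12).

Finally,
$$2|b(0)|+|b(d)|\ge\sum_k\{(p-1)g(t_k)+dh(t_k)\}\ge c\sum_kD_k .$$
For each $n$ choose the star with the larger $|b(d_0)|$. Both consequences follow from (12). □

**Corollary 1** *Under (B), for any split, the condition*
$$K=o\Big(\frac{\sqrt n}{d\log(ep/d)}\Big)$$
*is sufficient for validity when $t_k^2=2\log(p/d)$. It is necessary for every choice of penalties with $D_k\le n_k^{1-\epsilon}$.*

*Proof* Combine Theorems 1 and 2 with (1). □

**Remark 1** The proofs also apply with $w_k=1$. In the range of Theorem 1, sample-size weights with a consistent standard error are therefore valid under exactly the same condition as estimated weights.

## 5 The full-sample penalty

We now give every machine the penalty $M\sqrt{(\log p)/n}$, with $M>0$ fixed. The next result shows that failure also occurs for edge parameters.

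**Theorem 3** *Assume (B). Let $K$ be fixed, $n_k/n\to c_k>0$, $c_{\min}=\min_kc_k$ and $\log p/\log n\to\gamma>0$.*

*(i) If $M^2c_{\min}>2-1/\gamma$, the procedure is valid.*

*(ii) If $M^2c_{\min}<2-1/\gamma$, then for large enough $\Lambda,\kappa$ there is a sequence in $\mathcal M$, with the single edge $(1,2)$, along which $T_{12}\to-\infty$ in probability.*

*Proof* We have $p\bar\Phi(t_k)=n^{\gamma(1-M^2c_k/2)+o(1)}$, so (i) follows from Theorem 1.

For (ii), choose $\gamma_1<\gamma$ such that $\theta=\gamma_1-\gamma M^2c_{\min}/2$ lies in $(1/2,3/4)$. Use the pair model on $p_1=\lceil n^{\gamma_1}\rceil$ variables. Let the other variables be independent, with a small constant variance. With probability tending to one, all off-diagonal sample covariances involving those variables are below $\lambda$ in absolute value. The KKT condition then isolates them. We may thus work in dimension $p_1$, where $D_k\le n^{\theta+o(1)}$ and Lemma 4 applies with $d=1$ and $\epsilon=1/4$.

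Let $B=\{1,2\}$, $\Sigma_0=\Sigma_{BB}$ and $\Theta_0=\Sigma_0^{-1}$. For $x\in\mathbb R^2$, let $\beta(x)$ minimize $\frac12\beta^\top\Sigma_0\beta-x^\top\beta+\lambda\|\beta\|_1$. This map is Lipschitz. For $j\notin B$, (2) and the KKT condition give $U_{Bj}=-\beta(W_{Bj}-Q_{Bj})$. By (2) and (10),
$$\|Q_a\|_2\le C\eta\ell\sqrt{D/m},\qquad \|U_{BB}\|_\infty\le C(\ell/\sqrt m+\ell^2D/m).$$
As in Theorem 2, only $O(\ell^4D)$ indices are involved. Substitution in (3) gives
$$mR_{12}=m\sum_{j=3}^{p_1}\psi(W_{Bj})+O(n^{\theta-1/16+o(1)}),$$
where $\psi(x)=\beta_1(\Theta_0x)_2+\beta_2(\Theta_0x)_1-\beta_1\beta_2$ and $\beta=\beta(x)$.

Given the first two columns, the $W_{Bj}$ are i.i.d. $\mathcal N(0,\hat\Sigma_{BB}/m)$. Outside a negligible event, their density on $\|x\|_2\le C\ell/\sqrt m$ is $1+O(\ell^3/\sqrt m)$ times that of $x\sim\mathcal N(0,\Sigma_0/m)$. On that ball $m|\psi|\le C\ell^2$, and $\psi$ vanishes if $\|x\|_\infty\le\lambda$. Chebyshev's inequality gives
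$$mR_{12}=(p_1-2)\,m\,\mathbb E\psi(x)+O_P(n^{\theta-1/16+o(1)}). \tag{13}$$

When both coordinates of $\beta$ are nonzero, with sign vector $z$, we have $\beta=\Theta_0(x-\lambda z)$. Otherwise $\partial_2\beta_1=\partial_1\beta_2=0$ almost everywhere. Gaussian integration by parts gives
$$m\,\mathbb E\psi(x)=-\frac{2\varrho}{1-\varrho^2}\,\mathbb P(\beta_1\beta_2\ne0)-m\,\mathbb E\beta_1\beta_2 .$$
Both coordinates are positive on $\lambda(1,1)^\top+\Sigma_0(0,m^{-1/2})^2$, a set of probability at least $ce^{-t^2/(1+\varrho)-2t}$. Opposite signs require $|x_1-x_2|\ge2\lambda$. By Cauchy–Schwarz, they contribute at most $Ce^{-t^2/(2(1-\varrho))}$. For $\varrho>1/3$ it follows that
$$m\,\mathbb E\psi(x)\le-n^{o(1)}e^{-t^2/(1+\varrho)} .$$

The main term in (13) is therefore negative on every machine. On the smallest machine it is at most $-n^{\theta-\delta+o(1)}$, where $\delta\to0$ as $\varrho\to1$. Fix $\varrho$ so that $\delta<\min(1/16,\theta-1/2)$, and apply (11). □

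**Remark 2** For equal shares and $\gamma>1/2$, the critical number of machines is the constant $M^2\gamma/(2\gamma-1)$. With $M=1$ and $\gamma>2/3$, two machines are already too many. Since $\lambda_k\asymp\sqrt{(\log p)/n_k}$ here, the constant in this usual tuning condition cannot be left arbitrary.

## 6 Beyond the consistency threshold

Theorem 2 assumes $D\le m^{1-\epsilon}$. We now show that the exponent one marks a change in the estimator itself.

**Theorem 4** *Let $\Sigma=I$, $\log p/\log m\to\gamma>1$ and $t/\sqrt{2\log(p/m)}\to\nu\in(0,\infty)\setminus\{1\}$. Then the graphical Lasso satisfies, in probability,*
$$\hat\Theta_{11}\to\max(1,1/\nu),\qquad \frac1p\operatorname{tr}(\hat\Sigma\hat\Theta)\to\begin{cases}1,&\nu>1,\\0,&\nu<1.\end{cases}$$

*Proof* If $\nu>1$, Lemma 4 applies. The claims follow from (10) and the KKT identity $\operatorname{tr}(\hat\Sigma\hat\Theta)=p-\lambda\sum_{a\ne b}|\hat\Theta_{ab}|$. Now let $\nu<1$ and fix a small $\delta>0$.

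*Lower bound on the objective.* Let $\hat\Theta',Z'$ correspond to $\lambda'=(1+\delta)\sqrt{2\log(p/m)/m}$. By Lemma 4, $\|\hat\Theta'-I\|=o_P(1)$. Put $\nu_1=(1-\delta)\nu$. With probability tending to one,
$$\hat\Sigma+\lambda Z'=(1-\lambda/\lambda')\hat\Sigma+(\lambda/\lambda')\hat\Theta'^{-1}\succeq(1-\nu)\hat\Sigma+\nu_1I .$$
Let $\phi(x)=x-1-\log x\ge0$. The penalty dominates $\lambda\langle Z',\hat\Theta\rangle$, so Hadamard's inequality gives
$$\frac{F(\hat\Theta)}p\ge1+\log\nu_1+\frac{1-\nu}p\operatorname{tr}(\hat\Sigma\hat\Theta)+\frac1p\sum_j\phi(\nu_1\hat\Theta_{jj}). \tag{14}$$

*A nearly optimal matrix.* Put
$$x_0=(1-\delta)\sqrt{2\log(p/m)},\qquad f(x)=\operatorname{sign}(x)\mathbf 1\{|x|>x_0\},$$
and let $\pi=2\bar\Phi(x_0)$ and $a_0=2\varphi(x_0)$. Then $a_0\sim x_0\pi$, and $p\pi\ge m^{1+c}$ for some $c=c(\delta,\gamma)>0$. Let $H$ have zero diagonal and entries
$$H_{ij}=\frac{\sqrt m}{pa_0}f(\sqrt m\hat\Sigma_{ij}).$$
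Given column $i$, the entries of row $i$ are independent. Bernstein's inequality gives, uniformly in $i$ and in probability,
$$\sum_jH_{ij}\hat\Sigma_{ij}\to1,\qquad \frac{x_0}{\sqrt m}\|H_i\|_1\to1,\qquad \|H_i\|_2\to0. \tag{15}$$

We claim that $\|H\|\le1+o_P(1)$. We separate the linear Hermite component, as is usual for kernel matrices (Fan and Montanari [2019]). Let $f_0(x)=f(x)-a_0x$, and let $V$ have zero diagonal and entries $f_0(\sqrt m\hat\Sigma_{ij})$. The linear part of $H$ is the off-diagonal part of $X^\top X/p$, whose norm is $1+o_P(1)$. It remains to show that $\|V\|=o_P(pa_0/\sqrt m)$.

Averaging over a uniformly random subset $J$ gives $\mathbb E\|V\|\le4\max_J\mathbb E\|V_{JJ^c}\|$. Condition on the columns in $J^c$. We may assume $\|W_{J^cJ^c}\|_\infty\le2\ell/\sqrt m$, since the negligible complement contributes $o(1)$ by Cauchy–Schwarz. The rows of $V_{JJ^c}$ are now i.i.d. By Mehler's formula, their second moment matrix is
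$$\Psi_{jl}=\sum_{r\text{ odd}}b_{jr}b_{lr}\hat\rho_{jl}^{\,r}.$$
Here $\hat\rho$ is the sample correlation matrix, and the $b_{jr}$ are the normalized Hermite coefficients of $x\mapsto f_0(\hat\Sigma_{jj}^{1/2}x)$. Direct integration gives
$$|b_{j1}|\le\pi m^{-1/2+o(1)},\qquad |b_{jr}|\le\pi m^{o(1)}\ \text{ for fixed }r,\qquad \sum_rb_{jr}^2\le C\pi .$$
For $j\ne l$ we have $|\hat\rho_{jl}|\le C\ell/\sqrt m$. Splitting the series at a large fixed degree gives $|\Psi_{jl}|\le\pi^2m^{-3/2+o(1)}$. Thus $\|\Psi\|\le C\pi+p\pi^2m^{-3/2+o(1)}$.

The row-wise Bernstein bound also gives $\mathbb E\max_i\|V_i\|_2^2\le Cp\pi$. Applying (F4) conditionally and averaging,
$$\mathbb E\|V_{JJ^c}\|^2\le m^{o(1)}(p\pi+p^2\pi^2m^{-3/2})=o(p^2a_0^2/m).$$
This proves the claim.

The matrix $\Omega=\nu^{-1}(I-(1-\delta)H)$ is therefore positive definite with probability tending to one. Since $\operatorname{tr}H=0$, we have $-\log\det(I-(1-\delta)H)\le C_\delta\|H\|_F^2=o_P(p)$. By (15),
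$$F(\hat\Theta)/p\le F(\Omega)/p\le1+\log\nu+\delta/\nu+o_P(1).$$
Compare this with (14) and let $\delta\to0$. Then $\operatorname{tr}(\hat\Sigma\hat\Theta)/p\to0$, and the proportion of diagonal entries outside any fixed neighborhood of $1/\nu$ tends to zero. Exchangeability gives the claim for $\hat\Theta_{11}$. □

**Remark 3** In the setting of Section 5, let $\Sigma=I$, $\gamma>1$ and $c_*=(2-2/\gamma)/M^2$. Suppose no $c_k$ equals $c_*$. Then $\nu_k^2=c_k/c_*$, and the estimated weights for $\Theta_{11}$ are asymptotically proportional to
$$c_k\min(1,c_k/c_*).$$
Below the critical share, a machine is thus weighted by the square of its size. This is a first-order difference from sample-size weights, which cannot occur in the range of Theorem 1.

## 7 Conclusion

Under (B) and the local condition of Theorem 1, the pooled de-biased graphical Lasso is valid exactly when $\sum_k\{p\bar\Phi(t_k)+dt_k^2\}=o(\sqrt n)$. This identifies both the largest number of machines and the cost of under-penalizing them.

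The lower bounds concern this estimator with deterministic penalties, and do not apply to arbitrary distributed procedures. They are attained at a diagonal entry and at an edge, so tests of non-edges may tolerate smaller penalties. For general $\Theta$, we have not proved sufficiency when some $D_k$ is of order $\sqrt{n_k}$ or larger. Beyond the threshold of Theorem 4, we have determined the diagonal of the graphical Lasso and the resulting weights, but the limit of the de-biased estimator remains open.
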